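# Universality in total variation of the Naive Mean Field estimator for proportional high-dimensional Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

When the number of features is proportional to the sample size, the Naive Mean Field (NMF) estimator in linear regression is understood through the empirical distribution of its coordinates. Qiu (2023) found the limit of this distribution for Gaussian designs and strongly convex objectives, and conjectured that it persists for other designs. Such a limit does not determine fluctuations, extreme coordinates, or the dependence among many coordinates.

We determine the law of the entire $p$-dimensional estimator, up to a vanishing error in total variation. It is a product measure multiplied by an explicit function of four additive statistics. It is also the same for every iid design whose entries have a density of bounded variation, an exponential moment, and the first three Gaussian moments. As consequences, we obtain (a) asymptotic independence of $k$ coordinates up to the sharp threshold $k=o(p)$, (b) a central limit theorem for every square-integrable linear statistic, and (c) Poisson limits for rare coverage failures.

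The proof uses no Gaussian comparison inequality. Given the residual, the columns of the design form an explicit Gibbs system, and we reconstruct the joint law of the estimator from its one-column conditional laws.

## 1 Introduction

The Naive Mean Field (NMF) approximation replaces an intractable posterior by the nearest product measure in KL-divergence. In linear regression with Gaussian features, it is accurate to leading order when $p=o(n)$ [15]. When $p$ is proportional to $n$, Qiu [17] described its mean vector $\hat u$ as follows. Suppose that the design is Gaussian, the objective is strongly convex, and a certain fixed point equation has a unique solution. Then the empirical distribution of the pairs $(\hat u_i,\beta_i^\star)$ converges in $W_2$ to an explicit law $\nu^\star$. Qiu read this as saying that the coordinates are roughly iid, and gave simulations with Laplace features in support of universality.

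In this paper, we compare the full joint law of these $p$ pairs with $(\nu^\star)^{\otimes p}$. The two laws are mutually contiguous, and we compute their likelihood ratio. Asymptotically, this ratio does not depend on the distribution of the features. In particular, no test based on $(\hat u,\beta^\star)$ can asymptotically distinguish Laplace features from Gaussian ones.

We now fix the setup. The data satisfy
$$Y=X\beta^\star+\epsilon,\qquad \epsilon\sim\mathcal N(0,\sigma^2I_n),$$
where $X\in\mathbb R^{n\times p}$ has columns $X_i$ and is independent of $\epsilon$. The statistician uses an iid prior with a non-degenerate marginal $\pi$. After rescaling $Y$, $\beta^\star$ and $\pi$, we may and do take $\sigma=1$.

**Definition 1 (NMF objective).** For $d>0$, let $c(h,d)=\log\int e^{hb-db^2/2}\pi(\mathrm db)$, and let $\pi^{(h,d)}$ be the corresponding tilt of $\pi$. With $d_i=\|X_i\|^2$, set
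$$F(u,d)=\sup_h\{hu-c(h,d)\}-\frac{du^2}{2},\qquad M_p(u)=\frac12\|Y-Xu\|^2+\sum_{i=1}^pF(u_i,d_i).$$
The NMF estimator $\hat u$ is a minimizer of $M_p$.

Up to an additive constant, this is the objective of [17]. The $i$th NMF marginal is the tilt $\pi^{(h,d_i)}$ with mean $\hat u_i$. The penalty depends on the design through $d_i$. Replacing $d_i$ by $1$ is harmless in $W_2$, but a small perturbation of an estimator need not be small in total variation, so we keep this dependence.

Earlier results for proportional asymptotics mostly concern averages over coordinates. Such limits follow from message passing [2] and Gaussian comparison [14, 18]. Han and Shen [9] proved their universality for regularized regression. For Gaussian or rotationally invariant designs, recent work treats non-convex objectives [12, 20].

A second line of work proves asymptotic normality of a single coordinate or linear functional [3, 11, 13]. Among these, Louart [13] treats non-Gaussian data with a quadratic regularizer. The Kac–Rice formula gives access to the whole minimizer, and Asgari, Montanari and Saeed [1] use it for Gaussian data with errors $e^{o(n)}$. We need relative error $o(1)$, without Gaussianity. We know of no earlier universality theorem in total variation for the whole estimator in this regime.

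Several of our tools come from earlier work. The change of variables through the optimality conditions is in the spirit of [1, 21]. The a priori bounds are leave-one-out arguments as in [8], and the concentration argument is Chatterjee's [6]. The threshold $k=o(p)$ has classical counterparts for spheres and mean field particle systems [4, 7].

## 2 Results

We first list the assumptions, and then state the main theorem and its version for random signals.

### 2.1 Notations and main assumptions

**Notations.** The positive constants $C$ and $\delta$ do not depend on $n,p$ and may change between lines. We write $\|\cdot\|_k$ for the $L^k$ norm of a random variable and $\Rightarrow$ for convergence in law. Two sequences of laws are *mutually contiguous* if they have the same sequences of events of vanishing probability. The symbol $\mathrm d\mathbb P/\mathrm d\mathbb Q$ denotes the density of the absolutely continuous part of $\mathbb P$.

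**Assumption 1 (Proportional asymptotics).** We have $n/p\to\alpha\in(0,\infty)$. The signal is deterministic, its empirical distribution $\pi_p^\star$ converges weakly to $\pi^\star$, and each moment of $\pi_p^\star$ is bounded in $p$.

**Assumption 2 (Features).** The entries of $\sqrt nX$ are iid copies of a variable $\xi$ that has a density of bounded variation. Moreover, $\mathbb E\xi=\mathbb E\xi^3=0$, $\mathbb E\xi^2=1$, and $\mathbb Ee^{\delta|\xi|}<\infty$ for some $\delta>0$.

**Assumption 3 (Convexity).** The function $F(\cdot,1)$ is strongly convex on the interior $I$ of the convex hull of $\operatorname{supp}\pi$.

Assumption 2 covers Gaussian, Laplace and uniform features. Assumption 3 is the convexity hypothesis of [17], and is equivalent to $\sup_h\partial_h^2c(h,1)<1$. The prior need not be symmetric or equal to $\pi^\star$.

### 2.2 Main results

**Definition 2 (Scalar channel).** For $\theta>0$, let
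$$\eta_\theta(y)=\arg\min_u\Big\{\frac\theta2(u-y)^2+F(u,1)\Big\}.$$
This is an increasing diffeomorphism from $\mathbb R$ to $I$. For $\tau>0$, define the following functions of $(\beta,z)$:
$$x=\frac{\eta_\theta(\beta+\tau z)-\beta}{\tau},\qquad g=z-x,\qquad q=\partial_zx\in(0,1),\qquad \mathbf t=(g^2,\,gx,\,x^2,\,q).$$

Given $\kappa>0$ and a law for $B$, write $\langle\psi\rangle=\kappa\,\mathbb E\psi(B,Z)$, where $Z\sim\mathcal N(0,1)$ is independent of $B$. Consider the equations
$$E_1:=\langle q\rangle-(1-\theta)=0,\qquad E_2:=\langle gx\rangle-(\tau^{-2}-\theta)=0.\tag{1}$$
Since $\langle Zx\rangle=\langle q\rangle$, they imply $\langle x^2\rangle=1-\tau^{-2}$. They are the fixed point equations of [17], with $b=\theta\tau$ and $\kappa=1/\alpha$.

**Lemma 1.** If $\mathbb EB^2<\infty$, then (1) has exactly one solution in $(0,\infty)^2$. While $\kappa$ and $\mathbb EB^2$ stay bounded, this solution stays in a compact set, and on any compact set the distance to it is at most $C(|E_1|+|E_2|)$. At the solution, put
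$$R=1-\langle q^2\rangle,\qquad \omega=\theta^2\tau^2+\frac{\kappa-1}2,\qquad A=\begin{pmatrix}\langle(Z^2-1)q\rangle&1-\langle Zxq\rangle\\ \langle Zxq\rangle-1&1-\langle x^2q\rangle\end{pmatrix}.$$
Then $R$, $\omega$ and $\det A$ are positive.

Let $(\theta^\star,\tau^\star)$ be the solution for $\kappa=1/\alpha$ and $B\sim\pi^\star$. Let $\nu^\star$ be the law of $(\eta_{\theta^\star}(B+\tau^\star Z),B)$. With all constants evaluated at this solution, define for $t\in\mathbb R^4$
$$\Lambda(t)=\frac{\tau\det A}{\sqrt{2R\omega}}\exp\left\{\frac{\big(t_1+2(1-\theta\tau^2)t_2\big)^2}{8\omega}-\frac{\tau^2t_2^2}{2}+\frac{t_3^2}{4}-\frac{t_4^2}{2R}\right\}.\tag{2}$$

**Definition 3 (Reference law).** Let $(\theta,\tau)=(\theta_p,\tau_p)\to(\theta^\star,\tau^\star)$ solve (1) up to $O(p^{-1/2})$, for $\kappa=p/n$ and $B\sim\pi_p^\star$. By Lemma 1, the exact solution is one such choice. Let $\mathbb Q_p$ be the law of the vector with coordinates
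$$u_i=\eta_\theta(\beta_i^\star+\tau z_i),\qquad z_i\overset{iid}\sim\mathcal N(0,1).$$
As $u$ determines $z$, the following is a function of $u\in I^p$:
$$T=\frac1{\sqrt n}\sum_{i=1}^p\mathbf t(\beta_i^\star,z_i)-\sqrt n\,\Big(\frac pn-1+2\theta-\tau^{-2},\ \ \tau^{-2}-\theta,\ \ 1-\tau^{-2},\ \ 1-\theta\Big).$$

Under $\mathbb Q_p$, the statistic $T$ is of order one. Our main result says that it accounts for all the dependence in $\hat u$.

**Theorem 1.** Suppose Assumptions 1–3 hold, and let $\mathbb P_p$ be the law of $\hat u$.

(a) The laws $\mathbb P_p$ and $\mathbb Q_p$ are mutually contiguous, and under either of them
$$\log\frac{\mathrm d\mathbb P_p}{\mathrm d\mathbb Q_p}=\log\Lambda(T)+o_P(1).$$
Moreover,
$$\lim_{M\to\infty}\limsup_{p\to\infty}\ \mathbb E_{\mathbb Q_p}\left|\frac{\mathrm d\mathbb P_p}{\mathrm d\mathbb Q_p}-\min\{\Lambda(T),M\}\right|=0.\tag{3}$$

(b) If $\mathbb P_p'$ is the law of $\hat u$ for a second feature distribution satisfying Assumption 2, then $\|\mathbb P_p-\mathbb P_p'\|_{\mathrm{TV}}\to0$.

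**Remark 1.** Theorem 1 implies the main theorem of [17] for all these designs, without its uniqueness hypothesis. Indeed, $W_2$ convergence of the empirical distribution holds under $\mathbb Q_p$ and transfers by contiguity. If we only know that $\pi_p^\star\to\pi^\star$ in $W_2$, we first truncate the signal. The truncation can be removed because $\beta^\star\mapsto\hat u$ is $C$-Lipschitz with high probability, and $\nu^\star$ is continuous in $\pi^\star$ by Lemma 1.

**Corollary 1.** Suppose Assumptions 2 and 3 hold and $n/p=\alpha+o(p^{-1/2})$. Let the $\beta_i^\star$ be iid from a law $\pi^\star$ with all moments finite, independently of $(X,\epsilon)$. Then Theorem 1 holds with $(\theta,\tau)=(\theta^\star,\tau^\star)$, with $\mathbb P_p$ the law of $(\hat u_i,\beta_i^\star)_{i\le p}$, and with $\mathbb Q_p=(\nu^\star)^{\otimes p}$.

Thus, in any metric, the empirical distribution has exactly the same rates of convergence in probability as that of an iid sample from $\nu^\star$. Section 6 outlines the argument, and the Supplementary Materials contain the complete proofs.

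## 3 Fluctuations: the extent of independence

In Sections 3 and 4 we work under the conditions of Corollary 1, with all constants evaluated at the limiting solution.

**Corollary 2 (Blocks of coordinates).** If $k=o(p)$, then
$$\big\|\operatorname{Law}\big((\hat u_i,\beta_i^\star)_{i\le k}\big)-(\nu^\star)^{\otimes k}\big\|_{\mathrm{TV}}\to0.$$
If $\pi^\star$ has at least three support points, the condition $k=o(p)$ is also necessary.

The remaining dependence changes the variance of averages. Put $\psi_1=Z^2-1$ and $\psi_2=Zx-q$. We regard a function in $L^2(\nu^\star)$ as a function of $(B,Z)$.

**Corollary 3 (Central limit theorem).** For every centered $\psi\in L^2(\nu^\star)$,
$$\frac1{\sqrt n}\sum_{i=1}^p\psi(\hat u_i,\beta_i^\star)\Rightarrow\mathcal N(0,V_\psi).$$
Here, with $(k_1,k_2)=(-\langle\psi_1\psi\rangle,\langle\psi_2\psi\rangle)A^{-1}$,
$$V_\psi=\frac1\alpha\operatorname{Var}\Big(\psi+k_1q+\frac{k_2}2(x^2-\psi_2)\Big)+R\Big(k_1+\frac{k_2}2\Big)^2+\frac{k_2^2}{4\tau^2}.$$

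No smoothness is required. The corollary applies both to the squared error and to the coverage indicator $\psi_\zeta$ of [17].

## 4 Uncertainty quantification: simultaneous coverage

Simultaneous coverage depends on a vanishing fraction of the coordinates, so a $W_2$ limit cannot describe it.

**Corollary 4 (Rare events).** For Borel sets $D_p\subset\mathbb R^2$, let $N_p=\#\{i:(\hat u_i,\beta_i^\star)\in D_p\}$.

(a) If $p\,\nu^\star(D_p)\to\lambda<\infty$, then $N_p\Rightarrow\operatorname{Poisson}(\lambda)$.

(b) If $p\,\nu^\star(D_p)\to\infty$, then $N_p/(p\,\nu^\star(D_p))\to1$ in probability.

For example, take $\pi=\pi^\star=\mathcal N(0,\Delta^2)$. The solution of (1) then has $\theta\tau^2=1$. Under $\nu^\star$, the estimation error is centered Gaussian with variance $\Delta^2/(1+\theta\Delta^2)$, whereas NMF reports the variance $\Delta^2/(1+d_i\Delta^2)$. Since $\max_i|d_i-1|\to0$ in probability, Bonferroni-adjusted NMF intervals at any fixed level miss
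$$p^{\,(1-\theta)\Delta^2/(1+\Delta^2)+o_P(1)}$$
coordinates. This is a positive power of $p$, although the prior is correct.

## 5 Discussion: Extensions and Limitations

Some continuity of the features is necessary. If $\xi$ is Rademacher and $n<p$, then $\hat u$ lies in finitely many smooth images of $\mathbb R^n$. Its law is therefore singular with respect to $\mathbb Q_p$.

The condition $\mathbb E\xi^3=0$ is used only in Lemma 6, and we do not know whether it is necessary. We retain the strong convexity hypothesis of [17], which makes our change of variables globally invertible. We give no rate of convergence in (3).

## 6 Proof strategy

Let $r=Y-X\hat u$ be the residual. The optimality conditions express $\hat u_i$ as a function of $r$ and $X_i$ alone. For fixed $X$, the noise is thus an explicit function of $r$. This yields the exact joint density of $(X,r)$, for any feature distribution.

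Given $r$ and the other columns, $X_i$ is a fresh column reweighted by a function of two linear forms and two quadratic forms. A local limit theorem then gives the conditional law of $\hat u_i$ with error $n^{-1+o(1)}$. To this precision, the law is universal and depends on only four random order parameters. These fluctuate at scale $n^{-1/2}$, and their conditional means are linear in $T$ and in the fluctuation $\ell$ of $\|r\|^{-2}$.

This controls the change in the log density of $\hat u$ given $\ell$ when one coordinate is resampled, in terms of an explicit quadratic form $\Gamma(T,\ell)$. The errors are $o(n^{-1/2})$, so their squares sum to $o(1)$. The entropy method gives contiguity, and the Efron–Stein inequality shows that the density is asymptotically proportional to $e^\Gamma$. Integration by parts in the radial direction of $r$ identifies the law of $\ell$. Integrating out $\ell$ gives (2).

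## References

[1] K. Asgari, A. Montanari and B. Saeed. Local minima of the empirical risk in high dimension: General theorems and convex examples. arXiv:2502.01953, 2025.

[2] M. Bayati and A. Montanari. The LASSO risk for Gaussian matrices. *IEEE Trans. Inform. Theory* 58, 2012.

[3] P. C. Bellec and C.-H. Zhang. De-biasing convex regularized estimators and interval estimation in linear models. arXiv:1912.11943, 2019.

[4] G. Ben Arous and O. Zeitouni. Increasing propagation of chaos for mean field models. *Ann. Inst. H. Poincaré Probab. Statist.* 35, 1999.

[5] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[6] S. Chatterjee. Stein's method for concentration inequalities. *Probab. Theory Related Fields* 138, 2007.

[7] P. Diaconis and D. Freedman. A dozen de Finetti-style results in search of a theory. *Ann. Inst. H. Poincaré Probab. Statist.* 23, 1987.

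[8] N. El Karoui. On the impact of predictor geometry on the performance on high-dimensional ridge-regularized generalized robust regression estimators. *Probab. Theory Related Fields* 170, 2018.

[9] Q. Han and Y. Shen. Universality of regularized regression estimators in high dimensions. *Ann. Statist.* 51, 2023.

[10] R. Latała. Some estimates of norms of random matrices. *Proc. Amer. Math. Soc.* 133, 2005.

[11] L. Lei, P. J. Bickel and N. El Karoui. Asymptotics for high dimensional regression M-estimates: Fixed design results. arXiv:1612.06358, 2016.

[12] S. X. Liu, T. Adhikari and P. Pandit. Precise asymptotics of non-convex M-estimators. arXiv:2611.30798, 2026.

[13] C. Louart. A central limit theorem for regularized M-estimators. arXiv:2608.15034, 2026.

[14] L. Miolane and A. Montanari. The distribution of the Lasso: Uniform control over sparse balls and adaptive parameter tuning. *Ann. Statist.* 49, 2021.

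[15] S. Mukherjee and S. Sen. Variational inference in high-dimensional linear regression. arXiv:2104.12232, 2021.

[16] D. Nualart. *The Malliavin Calculus and Related Topics*, 2nd edition. Springer, 2006.

[17] J. Qiu. Sub-optimality of the Naive Mean Field approximation for proportional high-dimensional Linear Regression. arXiv:2310.09931, 2023.

[18] C. Thrampoulidis, E. Abbasi and B. Hassibi. Precise error analysis of regularized M-estimators in high dimensions. *IEEE Trans. Inform. Theory* 64, 2018.

[19] A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

[20] M. Vilucchio, Y. Dandi, M. Pirio Rossignol, C. Gerbelot and F. Krzakala. Asymptotics of non-convex generalized linear models in high-dimensions: A proof of the replica formula. arXiv:2502.20003, 2025.

[21] Q. Zhou. Monte Carlo simulation for Lasso-type problems by estimator augmentation. *J. Amer. Statist. Assoc.* 109, 2014.

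# Supplementary Materials

## A Technical lemmas and basic facts

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-K})$ for every $K$. We write $V=O_\prec(b_n)$ if, for every $\varepsilon>0$, we have $|V|\le n^\varepsilon b_n$ w.o.p. Such bounds are always uniform in row and column indices. When the moments of $V$ grow at most polynomially in $n$, they pass through conditional expectations, by the inequalities of Markov and Hölder.

We write $\beta$ for $\beta^\star$. Assumption 1 gives $\max_i|\beta_i|\le n^{o(1)}$. Assumption 2 gives $d_i-1=O_\prec(n^{-1/2})$ and $\|X\|_{\mathrm{op}}\le C$ w.o.p. For the last bound, truncate $\xi$ at $\log^2n$, bound the mean by [10], and apply concentration for convex Lipschitz functions.

We quote three inequalities. Let $V$ be a bounded function of independent variables, and let $V^i$ be its value when the $i$th variable is resampled. By [5, Theorems 3.1 and 6.15],
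$$\operatorname{Var}V\le\sum_i\mathbb E(V-V^i)_+^2,\tag{4}$$
$$\mathbb E[Ve^V]-\mathbb Ee^V\log\mathbb Ee^V\le\sum_i\mathbb E\big[e^V\min\{(V-V^i)_+,(V-V^i)_+^2\}\big].\tag{5}$$
For a standard Gaussian vector $\epsilon$, a Lipschitz vector field $r(\epsilon)$ and $k\ge2$, Meyer's inequality [16, Section 1.5] states that
$$\|\epsilon\cdot r-\operatorname{div}r\|_k\le C_k\big\|\,\|r\|+\|\nabla r\|_F\big\|_k,\tag{6}$$
with $C_k$ independent of the dimension.

Put $f=\partial_uF$. Call a smooth function $\Theta(u,d)$ *tame* if each $\partial_d^k\Theta$, $k\ge0$, is bounded by a polynomial in $|f(u,1)|$, uniformly for $d$ near $1$.

**Lemma 2 (Regularity of the penalty).** There is $\delta_0>0$ such that the following hold for $|d-1|\le\delta_0$.

(a) The map $f(\cdot,d):I\to\mathbb R$ has a smooth inverse $U(\cdot,d)$. It satisfies $0<U'\le C$ and $|U(0,d)|+|\partial_dU|\le C$, where primes denote derivatives in the first argument.

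(b) We have $1+|f(u,d)|\asymp1+|f(u,1)|$.

(c) The functions $f$, $U'(f,d)$, $U''(f,d)$ and $\partial_d\log\partial_uf$ are tame.

*Proof.* Write $c_k=\partial_h^kc$. Then $u=c_1$, $f=h-dc_1$ and $\partial_uf=1/c_2-d$. Since $\sup_hc_2(h,1)<1$, the centered tilts $\pi^{(h,1)}$ are uniformly sub-Gaussian.

Given $h$ and $d$ near $1$, choose $h'$ with $h'-(1-d)c_1(h',1)=h$. Relative to $\pi^{(h',1)}$, the law $\pi^{(h,d)}$ has density proportional to $\exp\{(1-d)(b-c_1(h',1))^2/2\}$. Hence $c_2(h,d)\le c_2(h',1)+C|d-1|$, and so $dc_2\le1-\delta$ if $\delta_0$ is small. These centered tilts are therefore also uniformly sub-Gaussian, and each $c_k$ with $k\ge2$ is bounded. In addition, $\partial_hf=1-dc_2\in[\delta,1]$, so $f$ is onto and $1+|f|\asymp1+|h|$.

The prior charges two disjoint compact intervals, and $c\le h^2/(2d)$. It follows that $c_2\ge e^{-C(1+h^2)}$. Splitting the $k$th absolute central moment at a level $L$ gives $|c_k|\le C_k(L^{k-2}c_2+e^{-\delta L^2})$. Taking $L=C(1+|h|)$ yields
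$$|c_k|/c_2\le C_k(1+|h|)^{k-2}.$$

At fixed $h$, we have $\partial_dc=-(c_2+c_1^2)/2$. The derivative in $d$ at fixed $u$ is thus the operator $\partial_d+(c_1+c_3/(2c_2))\partial_h$. In particular,
$$\partial_df(u,d)=\frac{c_3}{2c_2},\qquad U'=\frac{c_2}{1-dc_2},\qquad \partial_dU=-\frac{c_3}{2(1-dc_2)}.$$
This proves (a). It also gives $|\partial_df|\le C(1+|f|)$, and (b) follows from Gronwall's inequality.

Finally, consider the algebra generated by $d$, $h$, $c_1$, $c_2$, $(1-dc_2)^{-1}$ and the ratios $c_k/c_2$, $k\ge3$. It is closed under this operator and under $\partial_h$. It contains the functions in (c), and its elements are polynomially bounded in $h$. ∎

**Lemma 3 (Fourier decay).** Let $\mathbb E_t$ denote expectation after tilting the law of $\xi$ by $e^{t\xi}$. Uniformly for small $|t|$ and all $\zeta\in\mathbb R^2$,
$$\big|\mathbb E_te^{\mathrm i(\zeta_1\xi+\zeta_2\xi^2)}\big|\le(1+|\zeta|^2)^{-\delta}.$$

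*Proof.* Near $\zeta=0$, use that $(\xi,\xi^2)$ has a nonsingular covariance. For $\zeta\ne0$ the modulus is less than one, which handles compact sets away from zero.

For large $|\zeta|$, set $L=\log|\zeta|$. The integral of $e^{\mathrm i(\zeta_1y+\zeta_2y^2)}$ over any subinterval of $[-L,L]$ is $O((L/|\zeta|)^{1/2})$. This follows from van der Corput's second derivative test if $|\zeta_2|\ge|\zeta|/(8L)$, and from the first derivative test otherwise. On $[-L,L]$, the tilted density has supremum and variation at most $Ce^{|t|L}$. Its mass outside is at most $Ce^{-\delta L}$. Integration by parts finishes the proof. ∎

Define the quadratic form
$$\Gamma(t,\ell)=\frac{1-\kappa}4\ell^2-\frac\ell2(t_1+2t_2)-\frac{\tau^2}2(t_2-\theta\ell)^2+\frac{t_3^2}4-\frac{t_4^2}{2R}.$$
With the limiting constants, completing the square in $\ell$ gives
$$\Lambda(t)=\frac{\tau\det A}{\sqrt{4\pi R}}\int e^{\Gamma(t,\ell)}\,\mathrm d\ell.\tag{7}$$

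**Lemma 4 (A Gaussian integral).** Use the limiting constants. Let $\mathcal V$ be a finite-dimensional space of centered square-integrable functions of $(B,Z)$ that contains $\psi_1$ and $\psi_2$. Let $\varphi$ be a standard Gaussian vector in $\mathcal V$, for the inner product $\langle\psi\psi'\rangle$. Set $T_\infty=\mu+\langle\varphi\,\mathbf t\rangle$, where
$$\mu_1+2\mu_2+\mu_3=0=\mu_2+\mu_3-\mu_4.$$
Then $\mathbb E\Lambda(T_\infty)=1$.

Suppose also that $\mu=0$ and that $\mathcal V$ contains $\psi$ and the centered coordinates of $\mathbf t$. Then $\langle\varphi\psi\rangle\sim\mathcal N(0,V_\psi)$ under the law reweighted by $\Lambda(T_\infty)$.

*Proof.* Write $t=T_\infty$. The conditions on $\mu$ give $t_1+2t_2+t_3=\langle\varphi\psi_1\rangle$ and $t_2+t_3-t_4=\langle\varphi\psi_2\rangle$. Gaussian integration by parts and (1) give
$$\langle\psi_1^2\rangle=2\kappa,\qquad \langle\psi_1\psi_2\rangle=2(1-\theta),\qquad \langle\psi_2^2\rangle=2-R-\tau^{-2},$$
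$$\langle\psi_1x^2\rangle=2\langle Zxq\rangle,\qquad\langle\psi_2x^2\rangle=2\langle x^2q\rangle.$$
Introduce a further real variable $\lambda$, and put
$$G=\varphi+\frac\ell2\psi_1-\lambda\psi_2,\qquad N_1=\frac{t_4-\lambda R}{\sqrt R},\qquad N_2=\tau(\theta\ell-t_2)-\frac\lambda\tau.$$
Expanding the squares yields
$$\langle G^2\rangle+N_1^2+N_2^2=\langle\varphi^2\rangle-2\Gamma(t,\ell)+2\Big(\lambda-\frac{t_3+\ell}2\Big)^2.\tag{8}$$
Also $\sqrt RN_1+N_2/\tau+\langle G\psi_2\rangle=t_3+\ell-2\lambda$. Substitute $\varphi=G-\ell\psi_1/2+\lambda\psi_2$ into this identity and into the definition of $N_1$. The result is
$$A\binom{\ell/2}{\lambda}=\binom{\mu_4+\langle Gq\rangle-\sqrt RN_1}{\frac12\big(\mu_3+\langle G(x^2-\psi_2)\rangle-\sqrt RN_1-N_2/\tau\big)}.\tag{9}$$
The affine map $(\varphi,\ell,\lambda)\mapsto(G,N_1,N_2)$ is therefore bijective, with absolute Jacobian $\tau\det A/\sqrt R$. Multiplying (8) by $-1/2$, exponentiating and integrating, we get
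$$\sqrt\pi\int\mathbb Ee^{\Gamma(T_\infty,\ell)}\,\mathrm d\ell=\frac{2\pi\sqrt R}{\tau\det A}.$$
By (7), this is the first claim.

The same calculation shows that the reweighted law of $\varphi$ is obtained by taking $(G,N_1,N_2)$ standard Gaussian. For the second claim, insert (9) into $\langle\varphi\psi\rangle=\langle G\psi\rangle-\frac\ell2\langle\psi_1\psi\rangle+\lambda\langle\psi_2\psi\rangle$. ∎

## B Proofs

### B.1 The fixed point equation

*Proof of Lemma 1.* Since $q\le C\theta$, we have $E_1<0$ at a small value $\theta=\theta_0$. At $\theta=1$ we have $E_1>0$.

Let $u_0$ minimize $F(\cdot,1)$. The function $g$ has the sign of $\eta_\theta(\beta+\tau z)-u_0$, and $|g|\le|z|+|\beta-u_0|/\tau$. Therefore $\langle gx\rangle\ge-C/\tau$ for $\tau\ge1$, while always $\langle gx\rangle\le\kappa$. Uniformly in $\theta\in[\theta_0,1]$, it follows that $E_2<0$ for small $\tau$ and $E_2>0$ for large $\tau$. The Poincaré–Miranda theorem gives a solution in the resulting rectangle.

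For uniqueness and stability, we use the standard convex–concave potential of [17, 18]. With $b=\theta\tau$, it is
$$\phi(b,\tau)=\frac b2\Big(\tau+\frac1\tau\Big)-\frac{b^2}2+\kappa\,\mathbb E\min_w\Big\{\frac{bw^2}{2\tau}-bZw+F(B+w,1)\Big\}.$$
The last term is concave in $b$. It is convex in $\tau$, because $w^2/\tau$ is jointly convex. The first two terms then make the field $(-\partial_b\phi,\partial_\tau\phi)$ strongly monotone on compact rectangles. Both claims follow, since
$$-\partial_b\phi=\frac\tau2(E_1+E_2),\qquad\partial_\tau\phi=\frac b2(E_2-E_1).$$

At the solution, $R>1-\langle q\rangle=\theta$. By Cauchy–Schwarz, $1=\theta+\langle Zx\rangle\le(\theta^2\tau^2+\kappa)^{1/2}$, so $\omega>0$. Finally, $\langle x^2q\rangle<1$, and expansion gives
$$\det A=\big(\theta+\langle g^2q\rangle\big)\big(1-\langle x^2q\rangle\big)+\langle gxq\rangle^2>0.\qquad∎$$

### B.2 An exact density and a priori bounds

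In Sections B.2–B.5, $(\theta,\tau)$ is as in Definition 3. Until we pass to the limit, $\langle\cdot\rangle$, $R$ and $\Gamma$ use this pair, $\kappa=p/n$ and $\pi_p^\star$.

Inside the penalty, replace $d_i$ by its projection $\bar d_i$ onto $[1-\delta_0,1+\delta_0]$. This leaves $\hat u$ unchanged w.o.p., so it suffices to treat the modified estimator. Put
$$r=Y-X\hat u,\qquad w=\hat u-\beta,\qquad a_i=X_i\cdot r.$$
The optimality conditions say that $\hat u_i=U(a_i,\bar d_i)$. Hence
$$\epsilon=\Phi(r):=r+\sum_i\big(U(X_i\cdot r,\bar d_i)-\beta_i\big)X_i.$$
Write $U_i'$ and $U_i''$ for the derivatives of $U$ at $(a_i,\bar d_i)$. Then
$$H^{-1}:=\nabla\Phi(r)=I_n+\sum_iU_i'X_iX_i^\top\succeq I_n.$$
Thus $\Phi$ is a diffeomorphism with a $1$-Lipschitz inverse. If $\mathsf p$ is the density of the design, the pair $(X,r)$ has density
$$\mathsf p(X)\,(2\pi)^{-n/2}e^{-\|\Phi(r)\|^2/2}\det\nabla\Phi(r).\tag{10}$$

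Our order parameters are
$$s=(s_1,s_2,s_3,s_4)=\frac1n\big(\|r\|^2,\ r\cdot\epsilon,\ \|\epsilon\|^2,\ \operatorname{tr}H\big).$$
We also write $s(\theta,\tau)=(\theta^2\tau^2,\theta,1,\theta)$, $\hat\theta=s_2$ and $\hat\tau=\sqrt{s_1}/s_2$.

**Lemma 5 (A priori bounds).**

(a) The variables $a_i$, $w_i$ and $r_j$ are $O_\prec(1)$.

(b) The pair $(\hat\theta,\hat\tau)$ lies in a fixed compact subset of $(0,\infty)^2$ w.o.p., and $\|s-s(\hat\theta,\hat\tau)\|_k\le C_kn^{-1/2}$ for every $k$.

*Proof.* We have
$$\frac{\|\epsilon-\Phi(0)\|}{1+C\|X\|_{\mathrm{op}}^2}\le\|r\|\le\|\epsilon-\Phi(0)\|.$$
So $\|r\|\asymp\sqrt n$ w.o.p., and $\|r\|/\sqrt n$ has bounded moments. For large $n$, its negative moments of each fixed order are also bounded. This will let us discard exceptional events inside expectations.

Since $\nabla_\epsilon r=H$, inequality (6) applied given $X$ shows that $\|s_2-s_4\|_k\le C_kn^{-1/2}$. The same bound holds for $s_3-1$. Also $(1+C\|X\|_{\mathrm{op}}^2)^{-1}\le s_4\le1$. This proves (b).

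For (a), let $\tilde r$ solve $\Phi(\tilde r)=\epsilon$ with the $i$th summand of $\Phi$ deleted. It is independent of $X_i$, so $X_i\cdot\tilde r=O_\prec(1)$. Then
$$\|r-\tilde r\|\le\|X_i\|\,\big|U(X_i\cdot\tilde r,\bar d_i)-\beta_i\big|=O_\prec(1),$$
which bounds $a_i$ and $w_i$.

Next, let $(\tilde r,\tilde w)$ be computed without observation $j$, and set $\tilde r_j=0$. The $j$th row of $X$ is independent of $\tilde w$. Restoring that row changes each $\bar d_i$ by $O_\prec(1/n)$, and $\partial_dU$ is bounded. Therefore
$$|r_j|\le\|r-\tilde r\|\le\|\Phi(\tilde r)-\epsilon\|\le|(X\tilde w)_j-\epsilon_j|+O_\prec(n^{-1/2})=O_\prec(1).\qquad∎$$

### B.3 The conditional law of one column

Let $\mathcal G_i$ be the $\sigma$-field generated by $r$ and the columns other than $X_i$. The following are $\mathcal G_i$-measurable: every $\hat u_k$ with $k\ne i$, the vector $e_i=\epsilon-w_iX_i$, and the matrix $H_i=(H^{-1}-U_i'X_iX_i^\top)^{-1}$. By (10), the law of $X_i$ given $\mathcal G_i$ is that of a fresh column reweighted by
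$$\exp\Big\{-w_iX_i\cdot e_i-\frac12w_i^2\|X_i\|^2\Big\}\,\big(1+U_i'X_i^\top H_iX_i\big).\tag{11}$$
Here $w_i$ and $U_i'$ are functions of $X_i$.

For scalars $a,\beta$ and a parameter $s$, put $w=U(a,1)-\beta$ and define
$$\mathcal E(a)=\frac1{\sqrt{2\pi s_1}}\exp\Big\{-\frac{(a+s_2w)^2}{2s_1}+\frac{(s_3-1)w^2}2\Big\},\qquad m(a)=\frac{s_2}{s_1}(a+s_2w)-s_3w,$$
$$\mathcal K_{s,\beta}(a)=\mathcal E(a)\big(1+s_4U'(a,1)\big).$$

**Lemma 6 (Local limit theorem).** Fix a tame function $\Theta$ and a small $\varepsilon>0$. Let $r,e\in\mathbb R^n$, $\beta\in\mathbb R$ and $0\preceq H\preceq I_n$ be deterministic, with $\|r\|^2\ge\delta n$ and $\|r\|_\infty,\|e\|_\infty,|\beta|\le n^\varepsilon$. Set $s=n^{-1}(\|r\|^2,r\cdot e,\|e\|^2,\operatorname{tr}H)$. For a fresh column $X_0$, let
$$d=\|X_0\|^2,\qquad u=U(X_0\cdot r,d),\qquad y=X_0\cdot e,\qquad v=X_0^\top HX_0.$$
There is a cutoff $\chi(d)\in[0,1]$, supported near $1$ and equal to one w.o.p., with the following property. For $j,l\in\{0,1\}$, the signed measure
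$$\mathbb E\big[\chi(d)\,\Theta(u,d)\,y^jv^l\,e^{-(u-\beta)y-(u-\beta)^2d/2};\ f(u,1)\in\mathrm da\big]$$
has, on $|a|\le n^\varepsilon$, the density
$$\mathcal E(a)\big\{\Theta(U(a,1),1)\,m(a)^js_4^l+O(n^{-1+C\varepsilon})\big\}.$$
The constant $C$ in the exponent does not depend on $\varepsilon$.

*Proof.* Take $\chi(d)=\chi_0(n^{C_0\varepsilon}(d-1))$, where $\chi_0$ is a smooth even bump function equal to one on $[-1,1]$, and $C_0$ is large. Fix $a$, and now let $u=U(a,1)$ and $w=u-\beta$ be fixed numbers. The required density is
$$\mathbb E\Big[\boldsymbol\delta\big(X_0\cdot r-f(u,d)\big)\frac{\partial_uf(u,d)}{\partial_uf(u,1)}\,\chi\,\Theta\,y^jv^le^{-wy-w^2d/2}\Big].$$
The Dirac symbol $\boldsymbol\delta$ means that the weighted joint density of $(X_0\cdot r,d)$ is integrated along the curve $d\mapsto(f(u,d),d)$. Step 2 shows that this density is continuous.

*Step 1: tilting.* Let $\varrho=(a+s_2w)/s_1$ and $t=\varrho r-we$. Then $t\cdot r/n=a$ and $t\cdot e/n=m(a)$. On the curve, $e^{-wy}=e^{X_0\cdot t-\varrho f(u,d)}$. Because $\mathbb E\xi^3=0$,
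$$\log\mathbb Ee^{X_0\cdot t}=\frac{\|t\|^2}{2n}+O(n^{-1+C\varepsilon}).$$
Moreover, $\exp\{\|t\|^2/(2n)-\varrho a-w^2/2\}=\sqrt{2\pi s_1}\,\mathcal E(a)$. Write $\tilde{\mathbb E}$ for expectation under the tilt $e^{X_0\cdot t}$. It remains to show that
$$\tilde{\mathbb E}\big[\boldsymbol\delta(X_0\cdot r-f(u,d))\,G(d)\,y^jv^l\big]=\frac{G(1)\,m(a)^js_4^l}{\sqrt{2\pi s_1}}+O(n^{-1+C\varepsilon}),\tag{12}$$
where
$$G(d)=\chi(d)\,\Theta(u,d)\,\frac{\partial_uf(u,d)}{\partial_uf(u,1)}\,e^{-\varrho(f(u,d)-a)-w^2(d-1)/2}.$$
By Lemma 2, the last two factors are bounded on the support of $\chi$ when $C_0$ is large. Hence $G$ and its first four derivatives are $O(n^{C\varepsilon})$.

*Step 2: smoothing.* Under the tilt, the coordinates $\xi_k$ of $\sqrt nX_0$ remain independent. At least $\delta n^{1-2\varepsilon}$ coordinates of $r$ exceed $\delta$ in absolute value. Each monomial of $y^jv^l$ involves at most three of the $\xi_k$. By Lemma 3, the law of $(X_0\cdot r,\sqrt n\,d)$ weighted by $y^jv^l$ therefore has Fourier transform bounded by
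$$n^C\big(1+\delta|\zeta|^2/n\big)^{-\delta n^{1-2\varepsilon}}.$$
This bound is integrable, and its integral over $|\zeta|\ge n^{2\varepsilon}$ is $O(n^{-K})$ for every $K$. Let $J$ be the Schwartz function with Fourier transform $\chi_0(n^{-2\varepsilon}\,\cdot)$. Convolution with $J$ in the first variable changes the weighted density by $O(n^{-K})$, uniformly. So we may replace $\boldsymbol\delta$ by $J$ in (12).

*Step 3: Lindeberg replacement.* The integrand is now smooth and supported on $\|X_0\|\le2$. For $b\le4$, its $b$th derivative in $\xi_k$ is $O(n^{-b/2+C\varepsilon}(1+|y|))$.

Put $\tilde t_k=t_k/\sqrt n=O(n^{-1/2+C\varepsilon})$. The first three cumulants of the tilted $\xi_k$ are $\tilde t_k+O(|\tilde t_k|^3)$, $1+O(\tilde t_k^2)$ and $O(|\tilde t_k|)$. For $b\le3$, its $b$th moment thus differs from that of $\mathcal N(\tilde t_k,1)$ by $O(|\tilde t_k|^{4-b})$. By Taylor's formula, replacing $\xi_k$ by this Gaussian costs $O(n^{-2+C\varepsilon})$. We may therefore take $X_0\sim\mathcal N(t/n,I_n/n)$.

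*Step 4: the Gaussian calculation.* Condition on the projection of $X_0$ onto $\operatorname{span}(r,e)$, which determines $X_0\cdot r$ and $y$. Its squared norm is $O(n^{-1+C\varepsilon})$ in every $L^k$. The conditional means and second moments of $d-1$ and $v-s_4$ obey the same bound. A second order expansion thus replaces $(d,v)$ by $(1,s_4)$, at cost $O(n^{-1+C\varepsilon})$.

Finally, $X_0\cdot r\sim\mathcal N(a,s_1)$, and $\mathbb E[y\mid X_0\cdot r=a]=m(a)$. Replacing $J$ by $\boldsymbol\delta$ again has negligible cost, and gives (12). ∎

We record two facts about $\mathcal K$.

First, at $s=s(\theta,\tau)$, the substitution $z=(a+\theta w)/(\theta\tau)$ turns $\mathcal K_{s,\beta}(a)\,\mathrm da$ into the standard Gaussian law, with $a=\theta\tau g$ and $w=\tau x$. This holds for any pair of positive parameters.

Second, let $s$ be within $n^{-1/3}$ of a point $s^0=s(\theta',\tau')$, with $(\theta',\tau')$ in a fixed compact set. Then
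$$\log\big(\mathcal K_{s,\beta_i}/\mathcal K_{s^0,\beta_i}\big)=O\big(|s-s^0|(1+\beta_i^2+a^2)\big).$$
So $\mathcal K_{s,\beta_i}$ has mass $1+o(1)$, and has Gaussian tails beyond $C(1+|\beta_i|)$. Under its normalization, the mean of a polynomially bounded function of $(\beta_i,a)$ is at most $C(1+|\beta_i|)^C$, and so is the gradient of that mean in $s$. By Lemma 5, our random $s$ lies in this region w.o.p.

Put $\bar a_i=f(\hat u_i,1)$, which is $O_\prec(1)$ by Lemmas 2 and 5. Let $\rho_i$ be its conditional density given $\mathcal G_i$.

**Lemma 7 (Conditional laws).**

(a) For $a'=O_\prec(1)$,
$$\frac{\rho_i(a')}{\rho_i(\bar a_i)}\ge\big(1-O_\prec(n^{-1})\big)\frac{\mathcal K_{s,\beta_i}(a')}{\mathcal K_{s,\beta_i}(\bar a_i)}.$$
The means of a polynomially bounded function under $\rho_i$ and under the normalized $\mathcal K_{s,\beta_i}$ differ by $O_\prec(n^{-1})$.

(b) Let $\Theta$ be tame, and put $\Theta_i=\Theta(\hat u_i,\bar d_i)$. Up to errors $O_\prec(n^{-1})$,
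$$\begin{aligned}
\mathbb E[\Theta_i\mid\mathcal G_i,\hat u_i]&=\Theta(\hat u_i,1),\\
\mathbb E[\Theta_i\,X_i\cdot\epsilon\mid\mathcal G_i,\hat u_i]&=\Theta(\hat u_i,1)\,\big(m(\bar a_i)+w_i\big),\\
\mathbb E[\Theta_i\,X_i^\top HX_i\mid\mathcal G_i,\hat u_i]&=\Theta(\hat u_i,1)\,\frac{s_4}{1+s_4U'(\bar a_i,1)}.
\end{aligned}$$

*Proof.* Let $s^{[i]}$ be the parameter computed from $(r,e_i,H_i)$. Then
$$n|s-s^{[i]}|\le|w_ia_i|+2|w_iX_i\cdot\epsilon|+w_i^2d_i+1=O_\prec(1).\tag{13}$$
We may therefore prove the claims with $s^{[i]}$ in place of $s$. For every $\varepsilon$, the hypotheses of Lemma 6 hold w.o.p. for $(r,e_i,\beta_i,H_i)$.

Insert $\chi$ into (11). By Lemma 6, the resulting part $\rho_i^\chi\le\rho_i$ of the conditional density is proportional to $\mathcal K_{s^{[i]},\beta_i}$ on $|a|\le n^\varepsilon$, with relative error $O(n^{-1+C\varepsilon})$. Furthermore, for every $K$,
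$$\rho_i^\chi(\bar a_i)/\rho_i(\bar a_i)=\mathbb E[\chi(d_i)\mid\mathcal G_i,\hat u_i]=1-O_\prec(n^{-K}).$$
Both laws give negligible mass to $|a|>n^\varepsilon$. This proves (a).

For (b), use the notation of Lemma 6. We have $X_i\cdot\epsilon=y+w_id$ and $X_i^\top HX_i=v/(1+U_i'v)$. The last denominator cancels against the last factor of (11). Each conditional mean is thus, up to a negligible error, a ratio of densities computed in Lemma 6. ∎

### B.4 The order parameters

Define $\hat z$ by $\hat u_i=\eta_\theta(\beta_i+\tau\hat z_i)$, and write $[\psi]=n^{-1}\sum_i\psi(\beta_i,\hat z_i)$. We will use the exact identities
$$n(s_2-s_1)=\sum_iw_ia_i,\qquad n(s_3-s_2)=\sum_iw_iX_i\cdot\epsilon,\qquad n(1-s_4)=\sum_iU_i'X_i^\top HX_i.\tag{14}$$

**Lemma 8 (Concentration).** Let $\psi$ be polynomially bounded. Then $\sqrt n\,(s-s(\theta,\tau))$, $\sqrt n\,([\psi]-\langle\psi\rangle)$ and $T$ are bounded in every $L^k$.

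*Proof.* Let $(\Psi_i)_{i\le p}$ be one of the three families $\psi(\beta_i,\hat z_i)$, $w_ia_i$ and $U_i'X_i^\top HX_i$. Let $\bar\Psi_i(s)$ be the mean under the normalized $\mathcal K_{s,\beta_i}$ of, respectively, $\psi$, $wa$ and $s_4U'/(1+s_4U')$. Set it to zero outside the region described before Lemma 7. That lemma gives
$$\mathbb E[\Psi_i\mid\mathcal G_i]=\bar\Psi_i(s)+O_\prec(n^{-1}).$$
With Lemma 2, it also bounds the $L^k$ norms of $a_i$, $w_i$, $\hat z_i$ and $\Psi_i$ by $C_k(1+|\beta_i|)^C$.

Put $W=\sum_i(\Psi_i-\bar\Psi_i(s))$. Let $W^{(i)}$ be its value after $X_i$ is resampled given $\mathcal G_i$; it has the law of $W$. By (13), (14) and the gradient bound on $\bar\Psi_i$,
$$\|W-W^{(i)}\|_k\le C_k(1+|\beta_i|)^C.$$
Conditional independence and Hölder's inequality give
$$\begin{aligned}
\mathbb EW^{2k}&=\sum_i\mathbb E\big[\Psi_i\big(W^{2k-1}-(W^{(i)})^{2k-1}\big)\big]+\mathbb E\big[O_\prec(1)\,W^{2k-1}\big]\\
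&\le C_kn\|W\|_{2k}^{2k-2}+C_k\sqrt n\,\|W\|_{2k}^{2k-1}.
\end{aligned}$$
Hence $\|W\|_{2k}\le C_k\sqrt n$.

By Lemma 5, we may replace $s$ by $s(\hat\theta,\hat\tau)$ in $\bar\Psi_i$. The first and third identities of (14) then say that $(\hat\theta,\hat\tau)$ solves (1) up to $O(n^{-1/2})$ in every $L^k$, outside a negligible event. Lemma 1 shows that it is equally close to $(\theta,\tau)$. This proves the first claim, and the family $\psi(\beta_i,\hat z_i)$ gives the second. The third follows because $E_1,E_2=O(n^{-1/2})$ at $(\theta,\tau)$. ∎

Reparametrize $s$ by
$$S=\Big(\frac{\theta^2\tau^2}{s_1},\ \ \frac{\theta\tau^2s_2}{s_1},\ \ \tau^2\Big(1-s_3+\frac{s_2^2}{s_1}\Big),\ \ \frac{s_4}\theta\Big)=(1,1,1,1)+\frac\Xi{\sqrt n},\qquad \ell=\Xi_1.$$
By Lemma 8, $\Xi$ is bounded in every $L^k$. The variable $\ell$ is a function of $\|r\|$. In the coordinate $z$, we have $m(a)+w=(S_2g+S_3x)/\tau$ and
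$$\mathcal K_{s,\beta}(a)\,\mathrm da\ \propto\ \exp\Big\{-\frac{S_1}2g^2-S_2gx-\frac{S_3}2x^2\Big\}\big(1+(S_4-1)q\big)\,\mathrm dz.\tag{15}$$

**Lemma 9 (The gradient of $\Gamma$).**

(a) We have $\mathbb E\big[(-\tfrac12\Xi_1,-\Xi_2,-\tfrac12\Xi_3,\Xi_4)\mid\hat z,r\big]=\nabla_t\Gamma(T,\ell)+O_\prec(n^{-1/2})$.

(b) For every $\vartheta\in C_c^\infty(\mathbb R)$, we have $\mathbb E[\vartheta'(\ell)+\vartheta(\ell)\,\partial_\ell\Gamma(T,\ell)]\to0$.

*Proof.* (a) Apply Lemma 7(b) to each summand in (14), and then condition on $(\hat z,r)$. Each of the following has conditional mean $O_\prec(n^{-1})$:
$$s_2-s_1-\theta\tau^2[gx],\qquad s_3-s_2-S_2[gx]-S_3[x^2],\qquad 1-\theta S_4-\Big[\frac{S_4q}{1+(S_4-1)q}\Big].$$
Here $s_1=\theta^2\tau^2/S_1$, $s_2=\theta S_2/S_1$ and $s_3=1+\tau^{-2}(S_2^2/S_1-S_3)$.

Linearize using Lemma 8, noting that $\theta+[q-q^2]=R+O_\prec(n^{-1/2})$. With $\bar\Xi=\mathbb E[\Xi\mid\hat z,r]$, we obtain, up to $O_\prec(n^{-1/2})$,
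$$\tau^{-2}(\bar\Xi_2-\ell)+\theta\ell=T_2,\qquad \tau^{-2}(\bar\Xi_2-\ell)+\theta\ell=T_2+T_3+\bar\Xi_3,\qquad R\bar\Xi_4=-T_4.$$
Thus $\bar\Xi=(\ell,\ \ell+\tau^2(T_2-\theta\ell),\ -T_3,\ -T_4/R)+O_\prec(n^{-1/2})$, which is (a).

(b) For large $n$, the function $\vartheta(\ell)$ has compact support in $r$, and $r\cdot\nabla\ell=-2\sqrt nS_1$. Integration by parts in (10) along the vector field $r$ gives
$$2\sqrt n\,\mathbb E[S_1\vartheta'(\ell)]=\mathbb E\Big[\vartheta(\ell)\Big\{n-ns_2+\sum_ia_i\big(U_i''X_i^\top HX_i-U_i'X_i\cdot\epsilon\big)\Big\}\Big].$$
By Lemma 7(b), the mean of the $i$th summand given $(\mathcal G_i,\hat u_i)$ is, up to $O_\prec(n^{-1})$,
$$a\big\{\partial_a\log(1+s_4U')-U'\,(m(a)+w)\big\}=a\,\partial_a\log\mathcal K_{s,\beta_i}(a)+S_1g^2+S_2gx,$$
evaluated at $a=\bar a_i$. By (13), Lemma 7(a) and integration by parts in $a$, the first term on the right has mean $-1+O_\prec(n^{-1})$ given $\mathcal G_i$. Since $\ell$ is $\mathcal G_i$-measurable,
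$$2\,\mathbb E\vartheta'(\ell)=\sqrt n\,\mathbb E\Big[\vartheta(\ell)\big(1-\kappa-\theta S_2/S_1+S_1[g^2]+S_2[gx]\big)\Big]+o(1).$$
Linearize, and replace $\Xi_2$ by $\bar\Xi_2$ using (a). The constant term vanishes. The factor multiplying $\vartheta(\ell)$, including $\sqrt n$, becomes
$$(\kappa-1)\ell+T_1+2T_2-2\theta\tau^2(T_2-\theta\ell)=-2\,\partial_\ell\Gamma(T,\ell).\qquad∎$$

### B.5 Proof of the main result

*Proof of Theorem 1.* Let $\gamma$ be the standard Gaussian measure on $\mathbb R^p$. Let $L=L(z\mid\ell)$ be the density, relative to $\gamma$, of the law of $\hat z$ given $\ell$. It exists by (10) and Lemma 2(a). Write $\tilde{\mathbb Q}=\gamma\otimes\operatorname{Law}(\ell)$. A superscript $i$ means that the $i$th coordinate of $z$ is replaced by an independent standard Gaussian $z_i'$.

The density of $\bar a_i$ given $(\hat z_{-i},\ell)$ is $\mathbb E[\rho_i(\cdot)\mid\hat z_{-i},\ell]$. By Bayes' formula, the ratio of its values at $a'$ and at $\bar a_i$ is at least $\mathbb E[\rho_i(a')/\rho_i(\bar a_i)\mid\hat z,\ell]$. Combine this with Lemma 7(a), the expansion of (15), and Lemma 9(a). Under the true law, we obtain
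$$L^i/L\ge1+\nabla_t\Gamma(T,\ell)\cdot(T^i-T)-O_\prec(n^{-1}).$$
Since $T^i-T=O_\prec(n^{-1/2})$, it follows that
$$\log L-\log L^i\le\Gamma(T,\ell)-\Gamma(T^i,\ell)+n^{-3/4}\tag{16}$$
outside a set $\mathcal B_i$ of values of $(z,z_i',\ell)$. This set satisfies $\mathbb E_{\tilde{\mathbb Q}}[L\mathbf 1_{\mathcal B_i}]=O(n^{-K})$ for every $K$.

*Step 1: uniform integrability.* For $j\ge1$, let
$$V_j=\min\big\{(2\log L-2^j)_+,\ (\log L)_+,\ 2^{j+1}\big\}.$$
This is a nondecreasing $2$-Lipschitz function of $\log L$. It equals $\log L$ when $\log L\in[2^j,2^{j+1}]$. It also satisfies
$$e^{V_j}\le\max\{L,1\},\qquad\sum_je^{V_j}\mathbf 1\{V_j>0\}\le CL.$$
Apply (5) to $V_j$ under $\gamma$, and average over $\ell$. The left side is at least $2^j\,\mathbb P(2^j<\log L\le2^{j+1})-2\log2$.

Only the set $\{V_j>0\}$ contributes to the right side, and there $e^{V_j}\le L$. By (16), the complements of the sets $\mathcal B_i$ contribute at most
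$$4\sum_i\mathbb E\big(|\Gamma(T,\ell)-\Gamma(T^i,\ell)|+n^{-3/4}\big)^2\le C.$$
The last bound uses Lemma 8 and $\|T^i-T\|_k\le C_k(1+|\beta_i|)^C/\sqrt n$. The sets $\mathcal B_i$ contribute at most $2^{j+1}\sum_i\mathbb E_{\tilde{\mathbb Q}}[e^{V_j}\mathbf 1\{V_j>0\}\mathbf 1_{\mathcal B_i}]$. Dividing by $2^j$ and summing over $j\ge j_0$ gives
$$\mathbb P(\log L>2^{j_0})\le C2^{-j_0}+o(1).$$
Thus $L$ is uniformly integrable under $\tilde{\mathbb Q}$.

*Step 2: the shape of $L$.* Apply (4) under $\gamma$ to $V=L/(L+e^{\Gamma(T,\ell)})$, for $|\ell|\le M$. Outside $\mathcal B_i$, inequality (16) gives $V-V^i\le n^{-3/4}$.

Truncation and Bernstein's inequality give $\gamma(|T|^2>K_0\log n)=o(1/n)$ for a large constant $K_0$. On the complementary event, $V\le Le^{-\Gamma}\le n^CL$, so the sets $\mathcal B_i$ contribute a negligible amount after averaging over $\ell$. Hence, for every $M$,
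$$\mathbb E\big[\operatorname{Var}_\gamma(V);\ |\ell|\le M\big]\to0.$$
Since $\ell$, $T$ and $L$ are tight under $\tilde{\mathbb Q}$, there are tight variables $C_p(\ell)$ such that
$$L=C_p(\ell)\,e^{\Gamma(T,\ell)}+o_P(1)\quad\text{under }\tilde{\mathbb Q}.$$

It suffices to prove the theorem along a subsequence on which $\mathbb E_\gamma T$ converges, say to $\mu$, and $\ell$ converges in law, say to $\mathfrak m$. By Lyapunov's theorem, $T\Rightarrow T_\infty$ under $\gamma$. The limit has the form in Lemma 4, with $\mathcal V$ spanned by the coordinates of $\mathbf t-\mathbb E[\mathbf t\mid B]$. The two constraints on $\mu$ hold because $\psi_1$ and $\psi_2$ are centered given $B$.

By Lemma 4, $N(\ell)=\mathbb Ee^{\Gamma(T_\infty,\ell)}$ is a positive multiple of a Gaussian density. Integrate the last display over $|T|\le M$ against $\gamma$. Let $p\to\infty$ and then $M\to\infty$. Step 1 and $\int L\,\mathrm d\gamma=1$ show that $C_p(\ell)N(\ell)\to1$ in probability. Therefore
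$$L=e^{\Gamma(T,\ell)}/N(\ell)+o_P(1)\quad\text{under }\tilde{\mathbb Q}.\tag{17}$$

*Step 3: the law of $\ell$.* By (17) and Step 1, under the true law $(T,\ell)$ converges in distribution to
$$N(\ell)^{-1}e^{\Gamma(t,\ell)}\operatorname{Law}(T_\infty)(\mathrm dt)\,\mathfrak m(\mathrm d\ell).$$
Lemma 8 allows us to pass to the limit in Lemma 9(b). For all $\vartheta\in C_c^\infty$, this gives
$$0=\int\Big(\vartheta'+\vartheta\frac{N'}N\Big)\mathrm d\mathfrak m=\int(\vartheta N)'\,\frac{\mathrm d\mathfrak m}{N}.$$
The measure $\mathfrak m/N$ thus has zero distributional derivative. Hence $\mathfrak m(\mathrm d\ell)=N(\ell)\,\mathrm d\ell/\int N$.

*Step 4: conclusion.* The density $\mathrm d\mathbb P_p/\mathrm d\mathbb Q_p$ is the integral of $L$ against the law of $\ell$. Values $|\ell|>M$ contribute $\mathbb P(|\ell|>M)$ to its $L^1(\gamma)$ norm. On bounded sets of $(T,\ell)$, the error in (17) tends to zero in $L^1$, by Step 1. By Step 3, (7) and Lemma 4, we conclude that under $\mathbb Q_p$
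$$\frac{\mathrm d\mathbb P_p}{\mathrm d\mathbb Q_p}=\frac{\int e^{\Gamma(T,\ell)}\,\mathrm d\ell}{\int N(\ell)\,\mathrm d\ell}+o_P(1)=\Lambda(T)+o_P(1).$$
The limit $\Lambda(T_\infty)$ is positive and has mean one. Le Cam's first lemma [19, Lemma 6.4] gives mutual contiguity. The densities are uniformly integrable, which gives (3). This proves (a). Part (b) follows from (3), since $\mathbb Q_p$, $T$ and $\Lambda$ do not depend on the law of $\xi$. ∎

### B.6 Proofs of the corollaries

*Proof of Corollary 1.* Evaluate $\sqrt p\,(E_1,E_2)$ at $(\theta^\star,\tau^\star)$, with $\kappa=p/n$ and $B\sim\pi_p^\star$. This vector converges in law by the central limit theorem. By Skorokhod's representation, we may assume that it converges almost surely, together with $\pi_p^\star$ and all its moments. Apply Theorem 1 conditionally on the signal, and integrate. ∎

In the remaining proofs, $T\Rightarrow\mathcal N(0,\Sigma)$ under $\mathbb Q_p$, where $\Sigma=\alpha^{-1}\operatorname{Cov}\mathbf t(B,Z)$. By (3), any joint limit of a statistic and $T$ under $\mathbb Q_p$ gives their limit under $\mathbb P_p$, after reweighting by $\Lambda$.

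*Proof of Corollary 2.* If $k=o(p)$, removing the first $k$ centered summands changes $T$ by $o_P(1)$. By (3), the likelihood ratio is then approximated in $L^1$ by functions of the remaining coordinates. Its conditional expectation given the first $k$ pairs therefore tends to one in $L^1$.

Conversely, suppose $k/p\to\varrho>0$ along a subsequence. Let $\Sigma'$ be the covariance of the centered Gaussian law $\Lambda\cdot\mathcal N(0,\Sigma)$. The sum of the first $k$ centered summands of $T$, divided by $\sqrt\varrho$, converges to $\mathcal N(0,\Sigma)$ under $\mathbb Q_p$. Under $\mathbb P_p$, it converges to $\mathcal N(0,\varrho\Sigma'+(1-\varrho)\Sigma)$. It remains to show that $\Sigma'\ne\Sigma$.

Otherwise, the quadratic form in (2) vanishes on the range of $\Sigma$. This form has signature $(2,2)$, so $\Sigma$ has rank at most two. Some nontrivial combination $b_1z^2+b_2zx+b_3x^2$ is then constant on $\operatorname{supp}\pi^\star\times\mathbb R$. But $x$ is strictly decreasing in $\beta$, so it takes at least three values for each $z$. This forces $b_3=b_2=0$ and then $b_1=0$, a contradiction. ∎

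*Proof of Corollary 3.* Under $\mathbb Q_p$, the pair $(n^{-1/2}\sum_i\psi,\,T)$ converges to $(\langle\varphi\psi\rangle,\langle\varphi\,\mathbf t\rangle)$, by the classical central limit theorem. Reweight by $\Lambda$ and apply Lemma 4. ∎

*Proof of Corollary 4.* Both statements hold under $\mathbb Q_p$, where $N_p$ is binomial. Part (b) transfers by contiguity.

For (a), work under $\mathbb Q_p$ and replace each pair in $D_p$ by a fresh draw from $\nu^\star(\cdot\mid D_p^c)$. The resulting sample is independent of $N_p$. Only $O_P(1)$ summands of $T$ change, and the largest summand in either sample is $o_P(1)$. Hence $T$ changes by $o_P(1)$, so $N_p$ and $T$ are asymptotically independent. Reweighting by $\Lambda(T)$ therefore leaves the Poisson limit unchanged. ∎
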